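# H-matrices with positive diagonal and finite termination of Newton's method for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that the undamped semismooth Newton method solves every linear complementarity problem whose matrix is an $n\times n$ H-matrix with positive diagonal entries in at most $n+1$ steps, from any starting point. With two-sided bounds, $2n+1$ steps suffice under an explicit condition on the scaling of the residual. Geometrically decreasing componentwise error bounds for the iterates are obtained, and for the scaled residual they allow inexact linear solves. We also characterize the P-matrices for which one step always settles an index. P-matrices given as rank-one corrections of these, such as B-Nekrasov matrices, are treated by a modified method.

**Keywords** Error bounds · Linear complementarity problems · Semismooth Newton method · H-matrices · Nekrasov matrices · B-Nekrasov matrices

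**Mathematics Subject Classification** 90C33 · 65K15 · 49M15 · 65H10

## 1 Introduction

Given a real $n\times n$ matrix $A$ and $q\in R^n$, the linear complementarity problem $LCP(A,q)$ asks for a vector $x$ with

$$x\ge 0,\quad Ax+q\ge 0,\quad x^T(Ax+q)=0. \tag{1}$$

Equivalently, $x$ is a zero of $r(x):=\min(x,Ax+q)$. When $A$ is a P-matrix there is exactly one solution $x^*$ (see [9]), and Chen and Xiang [7] proved that

$$\|x-x^*\|_\infty\le\max_{d\in[0,1]^n}\|(I-D+DA)^{-1}\|_\infty\|r(x)\|_\infty,\qquad D=\mathrm{diag}(d_i). \tag{2}$$

The constant in (2) has been estimated for H-matrices with positive diagonal entries ([7], [11]), for Nekrasov matrices ([12], [17]) and for the B-Nekrasov matrices of García-Esnaola and Peña ([13], [17]).

The matrices in (2) also define Newton's method for $r(x)=0$:

$$x^{k+1}=x^k-(I-D_k+D_kA)^{-1}r(x^k). \tag{3}$$

Here the $i$th entry of the diagonal matrix $D_k$ is 1 if $(Ax^k+q)_i<x_i^k$, is 0 if $(Ax^k+q)_i>x_i^k$, and is any number in $[0,1]$ in case of a tie. This iteration is known as the Newton-min or primal-dual active set method. Estimates of the constant in (2) control the length of a step, but leave open whether the steps lead to $x^*$ and how many are needed.

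For M-matrices the iterates are monotone after the first step and the number of steps is linear in $n$ (see [6], [1], [16], [5]). Global convergence is also known for small perturbations of M-matrices ([14]) and under certain conditions of diagonal dominance type ([15]). For the related equation $x-T|x|=c$, termination in $n+1$ steps is known when $\|T\|_\infty<1/2$ and in some structured cases ([22], [23]). On the other hand, (3) can cycle for P-matrices ([3]). Newton's method for Bellman equations, which is policy iteration, can take exponentially many steps ([10], [25]).

In this paper we prove that (3) finds $x^*$ in at most $n+1$ steps for every H-matrix with positive diagonal entries, whatever the signs of the other entries and however large the constant in (2). These problems were known to be solvable by linearly convergent splitting methods (see [2], [9]) and by a special parametric pivoting algorithm ([21]). As far as we know, even the convergence of (3) had not been established for the whole class. The proof uses neither monotonicity of the iterates nor a merit function.

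Section 2 contains a general theorem on Newton's method, which also applies to smooth equations. In Section 3 we deduce the results for complementarity problems, including those with two-sided bounds, and examine their sharpness. In Section 4 we characterize the P-matrices for which one step always settles an index. Some B-Nekrasov matrices lie outside this class, and we do not claim the bound $n+1$ for them. We cover them by a modified method that solves $O(n^2\log n)$ linear systems.

## 2 H-matrices and Newton's method

Let us first fix the terminology. All matrices are real. Absolute values, minima and inequalities are understood componentwise, $e:=(1,\dots,1)^T$, and $\rho$ denotes the spectral radius. A *P-matrix* is a square matrix with positive principal minors. The *comparison matrix* $\tilde A$ of $A=(a_{ij})_{1\le i,j\le n}$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an *H-matrix* if $\tilde Aw>0$ for some $w>0$, and an *$H_+$-matrix* if, in addition, its diagonal entries are positive. We write $\Lambda:=\mathrm{diag}(a_{ii})$. A *Nekrasov matrix* is defined by the recursive conditions

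$$|a_{ii}|>h_i:=\sum_{j<i}|a_{ij}|\frac{h_j}{|a_{jj}|}+\sum_{j>i}|a_{ij}|,\qquad i=1,\dots,n.$$

Nekrasov matrices are H-matrices, and $H_+$-matrices are P-matrices (cf. [13]). A matrix $G\ge0$ satisfies $\rho(G)<1$ if and only if $Gw<w$ for some $w>0$, and then $(I-G)^{-1}\ge0$ (see [4]).

The following functions will play the role of the minimum in $r$.

**Definition 1** A function $f:R\to R$ is *sigmoidal* if it is nondecreasing, satisfies $|f(t)-f(t')|\le|t-t'|$ for all $t,t'$, and is convex on $(-\infty,c)$ and concave on $(c,\infty)$ for some $c\in[-\infty,\infty]$. A *tangent* of $f$ at $p$ is an affine function $\ell$ with $\ell(p)=f(p)$ whose slope lies in the closed interval between the two one-sided derivatives of $f$ at $p$.

The identity, $\max\{t,0\}$, the projection onto a closed interval and $\tanh t$ are sigmoidal. The next lemma is the basis of our results.

**Lemma 1** *Let $f$ be sigmoidal and let $J$ be a compact interval of length $|J|$. If $\ell,\ell'$ are tangents of $f$ at points of $J$ and $t,t'\in J$, then $|\ell(t)-\ell'(t')|\le|J|$.*

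*Proof* Let $\hat p$ be the point of $J$ nearest to $c$ (the corresponding endpoint if $c=\pm\infty$). Let $\hat\ell$ be the tangent at $\hat p$ with the largest slope $\hat s$. Consider a tangent $\ell$ at $p\in J$, with slope $s$. We claim that $s\le\hat s$ and that $\ell(\tau)=\hat\ell(\tau)$ for some $\tau\in J$.

This is clear if $p=\hat p$. Otherwise put $\mu:=(f(p)-f(\hat p))/(p-\hat p)$. If $p<\hat p$, then $f$ is convex on $(-\infty,\hat p]$. If $p>\hat p$, then $f$ is concave on $[\hat p,\infty)$. In both cases $s\le\mu\le\hat s$. Since

$$(\hat\ell-\ell)(p)=(\hat s-\mu)(p-\hat p),\qquad(\hat\ell-\ell)(\hat p)=(\mu-s)(\hat p-p),$$

the function $\hat\ell-\ell$ has a zero between $p$ and $\hat p$, and the claim holds.

For $t\in J$, the number $\ell(t)=\hat\ell(\tau)+s(t-\tau)$ lies between $\hat\ell(\tau)$ and $\hat\ell(t)$, because $0\le s\le\hat s$. So it belongs to the interval $\hat\ell(J)$, whose length is $\hat s|J|\le|J|$. The same is true of $\ell'(t')$. ∎

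Let $U$ be an $n\times m$ matrix, $V$ an $m\times n$ matrix and $b\in R^m$. Let $f(y):=(f_1(y_1),\dots,f_m(y_m))^T$, where each $f_i$ is sigmoidal. We consider the equation

$$x=Uf(Vx+b),\qquad\text{with }G:=|U|\,|V|\text{ and }\rho(G)<1. \tag{4}$$

Its right-hand side is a contraction in a weighted maximum norm, so (4) has a unique solution $x^*$. Newton's method for (4) is

$$x^{k+1}=U\ell^k(Vx^{k+1}+b)+\xi^k, \tag{5}$$

where the $i$th component $\ell_i^k$ of $\ell^k$ is a tangent of $f_i$ at $(Vx^k+b)_i$. The vector $\xi^k$ is the residual left by the linear solver, so the exact method has $\xi^k=0$. The matrix of the linear system is $I-U\Theta V$, with $\Theta$ diagonal and $0\le\Theta\le I$. It is nonsingular because $|U\Theta V|\le G$.

A Newton step can greatly increase the error (see Example 1). We therefore estimate the size of the whole remaining orbit, a device used by Ćirić [8] for quasi-contractions. By a *kink* of a piecewise linear function we mean a point where its slope changes.

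**Theorem 1** *Let the functions $f_i$ in (4) be sigmoidal and let $\rho(G)<1$. Let $x^0\in R^n$ be arbitrary, and assume that (5) holds with $|\xi^k|\le\eta$ for all $k$, where $\eta\in R^n$.*

*(i) For all $k\ge0$,*

$$|x^k-x^*|\le G^k(I-G)^{-1}\min(|x^0-x^*|,|x^0-x^1|)+2(I-G)^{-1}\eta. \tag{6}$$

*(ii) If the $f_i$ are piecewise linear with $K$ kinks in total, then*

$$|x^k-x^*|\le2(I-G)^{-1}\eta\qquad\text{for all }k\ge K+1. \tag{7}$$

*In particular, the exact method gives $x^{K+1}=x^*$. Part (ii) remains true if the first step uses tangents at arbitrary points.*

*Proof* Fix an integer $N\ge1$. For $0\le k\le N$ let $\mathcal X_k:=\{x^*,x^k,\dots,x^N\}$, and define $X_k\in R^n$ by

$$(X_k)_j:=\sup\{|x_j-x'_j|:\ x,x'\in\mathcal X_k\}.$$

Let $J_{k,i}$ be the smallest closed interval containing $(Vx+b)_i$ for all $x\in\mathcal X_k$. Then

$$J_{k+1,i}\subseteq J_{k,i},\qquad|J_{k,i}|\le(|V|X_k)_i. \tag{8}$$

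For $k<N$, every $x\in\mathcal X_{k+1}$ has a representation

$$x=U\ell(Vx+b)+\xi,\qquad|\xi|\le\eta, \tag{9}$$

in which each $\ell_i$ is a tangent of $f_i$ at a point of $J_{k,i}$. For the iterates this is (5), and for $x^*$ we take tangents at the components of $Vx^*+b$. Subtracting two such representations and using Lemma 1 and (8), we get

$$X_{k+1}\le GX_k+2\eta. \tag{10}$$

Put $g:=\min(|x^0-x^*|,|x^0-x^1|)$ and $\zeta:=2(I-G)^{-1}\eta$. Since $x^*$ and $x^1$ belong to $\mathcal X_1$, we have $X_0\le g+X_1\le g+GX_0+2\eta$. Hence $X_0-\zeta\le(I-G)^{-1}g$. By (10), $X_{k+1}-\zeta\le G(X_k-\zeta)$, and so

$$|x^k-x^*|\le X_k\le G^k(I-G)^{-1}g+\zeta.$$

As $N$ is arbitrary, (i) follows.

Let us prove (ii). By (i), applied from $x^1$ on, the sequence is bounded. So for $k\ge1$ we can define $X_k$ and the compact intervals $J_{k,i}$ using the whole tail $\mathcal X_k=\{x^*,x^k,x^{k+1},\dots\}$. We set $J_{0,i}:=R$. Then (9) holds for every $k\ge0$, even if the first tangents are arbitrary.

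Let $\nu_k$ be the number of pairs $(i,p)$ such that $p\in J_{k,i}$ is a kink of $f_i$. Since $K=\nu_0\ge\nu_1\ge\dots\ge\nu_{K+1}\ge0$, there is an index $k\le K$ with $\nu_k=\nu_{k+1}$. For this $k$ and every $i$, the set $J_{k,i}\setminus J_{k+1,i}$ contains no kink of $f_i$. If $p$ belongs to this set, then $f_i$ coincides with its unique tangent at $p$ on the segment from $p$ to the nearest endpoint of $J_{k+1,i}$. That tangent is therefore also a tangent at this endpoint.

Thus all the tangents in (9) are tangents at points of $J_{k+1,i}$, and they are evaluated at points of $J_{k+1,i}$. Applying Lemma 1 to these smaller intervals gives

$$X_{k+1}\le GX_{k+1}+2\eta.$$

Hence $X_{k+1}\le\zeta$, which proves (7). ∎

Before turning to complementarity problems, we give a consequence for systems with a diagonal nonlinearity. The classical global convergence theorem for these systems assumes an M-matrix and convex functions (see Section 13.3 of [20]).

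**Corollary 1** *Let $A$ be an $H_+$-matrix. Let each $\psi_i:R\to R$ be continuous, nondecreasing, concave on $(-\infty,c_i)$ and convex on $(c_i,\infty)$ for some $c_i\in[-\infty,\infty]$. Apply the exact undamped Newton method, from any starting point, to*

$$Ax+\psi(x)+q=0,\qquad\psi(x):=(\psi_1(x_1),\dots,\psi_n(x_n))^T. \tag{11}$$

*If the $\psi_i$ are piecewise linear with $K$ kinks in total, it finds the unique solution in at most $K+1$ steps. If they are continuously differentiable, it converges to the unique solution.*

*Proof* The sum of $A$ and a nonnegative diagonal matrix is an $H_+$-matrix. Hence the steps are well defined and (11) has at most one solution. Fix $w>0$ with $\beta:=\tilde Aw>0$.

Assume first that all slopes of the $\psi_i$ are at most some $\lambda>0$. Put $\Delta:=\Lambda+\lambda I$ and

$$U=\begin{pmatrix}I&\lambda\Delta^{-1}\end{pmatrix},\qquad V=\begin{pmatrix}\Delta^{-1}(\Lambda-A)\\ I\end{pmatrix},\qquad b=\begin{pmatrix}-\Delta^{-1}q\\0\end{pmatrix}.$$

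The functions $f_i(t):=t$ and $f_{n+i}(t):=t-\psi_i(t)/\lambda$, $i=1,\dots,n$, are sigmoidal, and

$$x-Uf(Vx+b)=\Delta^{-1}(Ax+\psi(x)+q).$$

So (4) and (11) have the same Newton iterates. The matrix $G=I-\Delta^{-1}\tilde A$ satisfies $Gw<w$, and Theorem 1 applies. This covers the piecewise linear case.

In the differentiable case it is enough to show that the iterates are bounded. We can then replace each $\psi_i$, outside a compact interval containing all $x_i^k$, by its tangents at the endpoints. This bounds the slopes and preserves both the hypotheses and the iterates, and the limit solves the original system.

Choose $\theta>0$ with $\theta w<\beta$. We claim that there is a constant $C$ such that the tangent $\ell$ of any $\psi_i$ at any point $p$ satisfies

$$\ell(t)\ge-\theta t-C\quad\text{and}\quad\ell(-t)\le\theta t+C\qquad\text{for }t\ge|p|. \tag{12}$$

If $p\ge0$, then $\ell(t)\ge\psi_i(0)$. If $p\le0$, then $\ell(t)\ge\ell(0)=\psi_i(p)-p\psi_i'(p)$, which is continuous in $p$. When $\psi_i$ is concave on some $(-\infty,p_0]$ with $p_0<0$, we have $\ell(0)\ge\ell(p_0)\ge\psi_i(p_0)$ for $p\le p_0$. Otherwise $\psi_i$ is convex, so $\psi_i'(p)$ and $\psi_i(p)/p$ have the same finite limit as $p\to-\infty$, and $\ell(0)=o(|p|)$. This proves the first inequality of (12). The second follows by considering $-\psi_i(-t)$.

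Let $M_k:=\max_i|x_i^k|/w_i$. If $M_{k+1}\ge M_k$, choose $i$ with $|x_i^{k+1}|=M_{k+1}w_i$. Row $i$ of the Newton system and (12) give $|q_i|\ge M_{k+1}(\beta_i-\theta w_i)-C$. Hence $M_{k+1}\le\max\{M_k,C'\}$ with $C'$ independent of $k$, and the iterates are bounded. ∎

**Remark 1** Corollary 1 covers $\psi_i(t)=t^3$ and the Poisson–Boltzmann nonlinearity $\psi_i(t)=\sinh t$. It also shows that the generalized Newton method of [18] for $Ax-|x|=c$ ends in at most $n+1$ steps whenever $\tilde Aw>w$ for some $w>0$. To see this, multiply row $i$ by $\sigma_i:=\mathrm{sign}\,a_{ii}$. The result has the form (11), with the $H_+$-matrix $\mathrm{diag}(\sigma_i)A-I$ and $\psi_i(t)=t-\sigma_i|t|$.

## 3 Error bounds and finite termination for linear complementarity problems

We can now prove the result announced for (1). It requires no scaling of $A$ and no nondegeneracy assumption.

**Theorem 2** *Let $A$ be an $n\times n$ $H_+$-matrix. For all $q,x^0\in R^n$ and every choice in the ties, iteration (3) satisfies $x^{n+1}=x^*$. Moreover,*

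$$|x^k-x^*|\le(I-\Lambda^{-1}\tilde A)^{k-1}\tilde A^{-1}\Lambda\,|x^2-x^1|,\qquad k\ge1. \tag{13}$$

*Proof* Problem (1) is equation (4) with $U=I$, $V=I-\Lambda^{-1}A$, $b=-\Lambda^{-1}q$ and $f_i(t)=\max\{t,0\}$. Here $K=n$ and $G=I-\Lambda^{-1}\tilde A$. If $w>0$ and $\tilde Aw>0$, then $Gw<w$. So $\rho(G)<1$ and $(I-G)^{-1}=\tilde A^{-1}\Lambda$.

Put $z^k:=Ax^k+q$. Since $r(x^k)=(I-D_k)x^k+D_kz^k$, step (3) is equivalent to

$$(I-D_k)x^{k+1}+D_kz^{k+1}=0. \tag{14}$$

With $D_k=\mathrm{diag}(d_i)$, this can be written as

$$x_i^{k+1}=s_i\,(Vx^{k+1}+b)_i,\qquad s_i:=\frac{d_ia_{ii}}{d_ia_{ii}+1-d_i}\in[0,1].$$

The function $t\mapsto s_it$ is always a tangent of $f_i$ at 0. For $k\ge1$, (14) gives $x_i^kz_i^k\le0$. Hence $x_i^k-z_i^k$ has the same sign as $(Vx^k+b)_i=x_i^k-z_i^k/a_{ii}$, and $t\mapsto s_it$ is a tangent of $f_i$ at $(Vx^k+b)_i$.

Thus (3) is the exact method (5), except that its first step may use tangents at other points. Theorem 1(ii) gives $x^{n+1}=x^*$, and Theorem 1(i), applied from $x^1$ on, gives (13). ∎

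We next consider bounds $-\infty\le\underline x_i<\overline x_i\le\infty$. The problem is now to find $x$ with $\underline x\le x\le\overline x$ such that $(Ax+q)_i\ge0$ whenever $x_i<\overline x_i$, and $(Ax+q)_i\le0$ whenever $x_i>\underline x_i$. Let $\Pi$ be the projection onto this box, and let $\Omega=\mathrm{diag}(\omega_i)$ with all $\omega_i>0$. The problem is equivalent to

$$x=\Pi(x-\Omega(Ax+q)). \tag{15}$$

Newton's method for (15) is the two-sided primal-dual active set method. With $y=x^k-\Omega(Ax^k+q)$, it imposes $x_i^{k+1}=\underline x_i$ if $y_i<\underline x_i$, $x_i^{k+1}=\overline x_i$ if $y_i>\overline x_i$, and $(Ax^{k+1}+q)_i=0$ if $\underline x_i<y_i<\overline x_i$. Since $\Pi$ is in general neither convex nor concave, the usual monotonicity argument is unavailable even for M-matrices. In [5] that case is handled by a nested iteration.

**Theorem 3** *Let $A$ be an $H_+$-matrix, let $0<\omega_i\le1/a_{ii}$ for all $i$, and let $K\le2n$ be the number of finite bounds. Apply Newton's method to (15) from any $x^0$, solving the linear systems with residuals $|\xi^k|\le\eta$. Then the solution $x^*$ of (15) satisfies*

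$$|x^k-x^*|\le(I-\Omega\tilde A)^k\tilde A^{-1}\Omega^{-1}\min(|x^0-x^*|,|x^0-x^1|)+2\tilde A^{-1}\Omega^{-1}\eta \tag{16}$$

*for all $k\ge0$, and the first term can be omitted for $k\ge K+1$. In particular, the exact method ends in at most $2n+1$ steps.*

*Proof* Equation (15) is (4) with $U=I$, $V=I-\Omega A$, $b=-\Omega q$ and $f=\Pi$, which has $K$ kinks. Since $\omega_ia_{ii}\le1$, we have $G=I-\Omega\tilde A$. As before $\rho(G)<1$, and $(I-G)^{-1}=\tilde A^{-1}\Omega^{-1}$. Now apply Theorem 1. ∎

**Remark 2** The scaling vectors used to estimate (2) also make (16) explicit. Let $w>0$, $\beta:=\tilde Aw>0$ and $\delta:=\min_i\omega_i\beta_i/w_i$. Then $Gw\le(1-\delta)w$, and so the exact method satisfies

$$\|x^k-x^*\|_\infty\le\frac{\max_i\{w_i\}}{\delta\,\min_i\{w_i\}}\,(1-\delta)^k\,\|x^1-x^0\|_\infty.$$

For a Nekrasov matrix with a nonzero entry to the right of the diagonal in each row but the last, such a vector $w$ is given in [12] (see also Lemma 1 of [13]). The method itself does not use $w$.

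The first two examples concern the sharpness of the bounds.

**Example 1** For $t>2$ consider the matrix of Example 2 of [13],

$$A=\begin{pmatrix}t&1-t\\1-t&t\end{pmatrix},$$

and problem (1) with $q=(t-2)e$, so that $x^*=0$. Apply the exact method of Theorem 3 with $\Omega=t^{-1}I$ and $x^0=e$. Since $x^0-\Omega(Ax^0+q)=e/t>0$, we get $x^1=-(t-2)e$ and then $x^2=0$. The bound (16) for $k=1$ is $(t-1)e$. So one step can multiply the error by an arbitrarily large factor, and (16) is asymptotically attained.

**Example 2** Let $A$ be the lower bidiagonal Nekrasov matrix with $a_{ii}=2$ and $a_{i,i-1}=-3$. Let $q=(-2,1,\dots,1)^T$, so that $x^*=e$. For $x_i^0=3^i$ we have $Ax^0+q>x^0$, and hence $x^1=0$. By induction, $x^{k+1}$ consists of $k$ ones followed by zeros, for $k\le n$. Exactly $n+1$ steps are needed.

The next example shows that the method can cycle when the hypotheses are relaxed.

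**Example 3** For $a>1$ the matrix

$$A=\begin{pmatrix}1&a&0\\0&1&a\\a&0&1\end{pmatrix}$$

is a P-matrix with $\rho(I-\Lambda^{-1}\tilde A)=a$. For $q=-e$, iteration (3) cycles through $(1-a,1,0)^T$, $(0,1-a,1)^T$ and $(1,0,1-a)^T$ (cf. [3]). So the constant 1 in the condition $\rho(G)<1$ cannot be increased, even among P-matrices.

Some restriction on $\Omega$ is needed in Theorem 3. For $n=1$, $A=1$, $q=0$, bounds $\pm1$ and $\omega_1>2$, the iterates starting at 1 alternate between 1 and $-1$.

Finally, the order of convexity and concavity in Definition 1 cannot be reversed. For $f(t)=\mathrm{sign}(t)\max\{|t|-1,0\}$, Newton's method for $x=\frac23f(x)$ alternates between 2 and $-2$.

## 4 Decisive matrices and B-Nekrasov matrices

In this section $A$ is a P-matrix, and ties in (3) are resolved with $d_i\in\{0,1\}$. For $S\subseteq\{1,\dots,n\}$, define $x^S$ by $(Ax^S+q)_i=0$ for $i\in S$ and $x_i^S=0$ for $i\notin S$. Put $y^S:=x^S-(Ax^S+q)$. If $S_k$ is the set of indices where $D_k$ has diagonal entry 1, then $x^{k+1}=x^{S_k}$. The set $S_{k+1}$ contains the indices where $y^{S_k}$ is positive and omits those where it is negative.

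**Definition 2** A P-matrix $A$ is *decisive* if for every $q\ne0$ there is an index $i$ such that $y_i^S>0$ for all $S$, or $y_i^S<0$ for all $S$.

So one step settles the index $i$ permanently, whatever the starting point. This is the matrix counterpart of a combed orientation of a cube (cf. [24]). Radons [22] found an index of this kind for $x-T|x|=c$ with $\|T\|_\infty<1/2$, and the idea was applied to Newton's method in [23].

Recall that a *principal pivot transform* of $A$ is the matrix obtained by exchanging the roles of $x_i$ and $(Ax+q)_i$ for the indices $i$ in some set. It is again a P-matrix (see [9]).

**Proposition 1** *$H_+$-matrices and their principal pivot transforms, in particular their inverses, are decisive.*

*Proof* Let $A$ be an $H_+$-matrix, and take $V$, $b$ and $G$ as in the proof of Theorem 2. Then $(Vx^S+b)_i$ has the sign of $y_i^S$, and $x_i^S=\ell((Vx^S+b)_i)$ for a tangent $\ell$ of $\max\{t,0\}$ at 0.

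Suppose that no index has the property of Definition 2. Then, for every $i$, the smallest interval containing all the numbers $(Vx^S+b)_i$ contains 0. By Lemma 1, the vector $X:=\max_{S,S'}|x^S-x^{S'}|$ satisfies $X\le GX$, so $X=0$. Therefore $-A^{-1}q=x^{\{1,\dots,n\}}=x^\emptyset=0$, and $q=0$.

A principal pivot transform changes $q$ by an invertible linear map, relabels the sets $S$, and reverses the signs of a fixed set of components of all the $y^S$. So it preserves the property of Definition 2. ∎

Following [21], a vector $p>0$ is an *$n$-step vector* for $A$ if $A_{SS}^{-1}p_S>0$ for every nonempty $S$. Here $A_{SS}$ is the principal submatrix indexed by $S$. Such a vector makes parametric pivoting end in at most $n$ pivots. The following characterization relates this notion to Newton's method.

**Theorem 4** *A P-matrix $A$ is decisive if and only if $\Sigma A\Sigma$ has an $n$-step vector for every $\Sigma=\mathrm{diag}(\sigma_i)$ with $\sigma_i=\pm1$. In that case iteration (3), with all $d_i\in\{0,1\}$, gives $x^{n+1}=x^*$ for every $q$ and every initial set $S_0$.*

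*Proof* Let $E_S$ be the matrix whose $j$th column is that of $A$ for $j\in S$ and that of $I$ otherwise. Then $\det E_S>0$ and $y^S=-E_S^{-1}q$. Let $C_i$ be the convex hull of the $i$th rows of all the matrices $E_S^{-1}$. An index $i$ fails to have the property of Definition 2 exactly when $cq=0$ for some $c\in C_i$. Therefore $A$ is decisive if and only if

$$\text{any rows }c_1\in C_1,\dots,c_n\in C_n\text{ are linearly independent.} \tag{17}$$

Since each $C_i$ is convex, (17) says that, for every choice of signs, 0 is not in the convex hull of $\bigcup_i\sigma_iC_i$. By strict separation, this means that for every choice of signs there is a vector $p$ with

$$\sigma_i(E_S^{-1}p)_i>0\qquad\text{for all }i\text{ and }S. \tag{18}$$

By Cramer's rule, the $i$th rows of $E_S^{-1}$ and $E_{S\cup\{i\}}^{-1}$ are positive multiples of each other. So it suffices to require (18) for $i\in S$. As $(E_S^{-1}p)_S=A_{SS}^{-1}p_S$, condition (18) becomes $((\Sigma A\Sigma)_{SS})^{-1}(\Sigma p)_S>0$ for all nonempty $S$. The singletons give $\Sigma p>0$. Thus (18) says that $\Sigma p$ is an $n$-step vector for $\Sigma A\Sigma$, and the equivalence is proved.

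Now assume (17). Suppose that all the sets $S_k$ with $k\ge j$ agree on a set $F$ of $j$ indices, as is trivially true for $j=0$. Let $\mathcal F$ be the family of all sets that agree with $S_j$ on $F$. If, for some $i\notin F$, the numbers $y_i^S$ with $S\in\mathcal F$ are all positive or all negative, then the sets $S_k$ with $k\ge j+1$ agree on $F\cup\{i\}$. In this case we pass to $j+1$.

For some $j\le n$ there is no such index. Then, for each $i\notin F$, some convex combination $c_i$ of the $i$th rows of the matrices $E_S^{-1}$, $S\in\mathcal F$, satisfies $c_iq=0$. The columns of $E_S$ indexed by $F$ are the same for all $S\in\mathcal F$. Let $L$ be their annihilator, which has dimension $n-j$. It contains the $i$th row of $E_S^{-1}$ for all $i\notin F$ and $S\in\mathcal F$. By (17), the $n-j$ rows $c_i$ span $L$, so every element of $L$ annihilates $q$.

Hence $y_i^S=0$ for all $i\notin F$ and $S\in\mathcal F$. It follows that $E_{S'}y^S=-q$ for all $S,S'\in\mathcal F$, so $y^S$ and $x^S$ do not depend on $S\in\mathcal F$. Thus $x^{j+2}=x^{j+1}$, and (3) gives $r(x^{j+1})=0$. ∎

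Let us finally return to the class introduced in [13]. Put $r_i^+:=\max\{0,a_{ij}\mid j\ne i\}$. The matrix $A$ is *B-Nekrasov* if $B^+:=A-r^+e^T$ is a Nekrasov matrix with positive diagonal entries.

Every such matrix satisfies the condition of Theorem 4 for $\Sigma=I$. Indeed, for small $\varepsilon>0$ and $u:=r^++\varepsilon e$, the matrix $M:=A-ue^T$ is a nonsingular M-matrix, and

$$A_{SS}^{-1}u_S=\frac{M_{SS}^{-1}u_S}{1+e_S^TM_{SS}^{-1}u_S}>0.$$

The condition can fail for other signs.

**Example 4** The matrix

$$A=\begin{pmatrix}2&1&1\\-2&1&0\\0&-2&1\end{pmatrix}$$

is B-Nekrasov, because $B^+$ is lower triangular with unit diagonal. Take $\Sigma=\mathrm{diag}(1,-1,1)$. For an $n$-step vector $p$ of $\Sigma A\Sigma$, the sets $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$ would give $p_2>p_1$, $p_3>2p_2$ and $p_1>p_3$. This is impossible for $p>0$, so $A$ is not decisive.

Rank-one corrections can nevertheless be handled by combining Theorem 4 with Megiddo's parametric search [19]. For B-Nekrasov matrices, the vector $u$ above already allows the use of [21]. The next result includes them, with $B=B^+$, and needs no sign condition on the correction.

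**Proposition 2** *Let a P-matrix be given in the form $A=B+uv^T$, where $B$ is decisive (for instance, an $H_+$-matrix) and $u,v\in R^n$. Then the solution of (1) can be computed exactly by solving $O(n^2\log n)$ linear systems of order at most $n$.*

*Proof* Let $x(\tau)$ be the solution of $LCP(B,q+\tau u)$. Since $B$ is a P-matrix, $x(\tau)$ is continuous and piecewise affine. Each slope of $\phi(\tau):=\tau-v^Tx(\tau)$ has the form

$$1+v_S^TB_{SS}^{-1}u_S=\frac{\det A_{SS}}{\det B_{SS}}>0,$$

with value 1 for $S=\emptyset$. So $\phi$ is strictly increasing and has a unique zero $\tau^*$, and $x(\tau^*)=x^*$. By Theorem 4, we can evaluate $\phi(\tau)$, and hence compare a given $\tau$ with $\tau^*$, by solving at most $n+1$ linear systems.

We now follow iteration (3) for $LCP(B,q+\tau^*u)$ from $S_0=\emptyset$, without knowing $\tau^*$. Given $S_k$, two linear systems yield the components of $y^{S_k}$ as affine functions of $\tau$. The nonconstant ones have at most $n$ zeros in total. A binary search among these zeros, with $O(\log n)$ comparisons, determines all the signs at $\tau^*$ and so gives $S_{k+1}$.

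After $n$ such stages we know $S_n$. By Theorem 4, $x_i^*=0$ for $i\notin S_n$ and $(Ax^*+q)_i=0$ for $i\in S_n$. One more linear system gives $x^*$. ∎
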